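# Diversified Top-k Search: A Counterexample and a Short Proof of a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng and Shen state that their greedy algorithm for *r-Dissimilar Attribute Coverage Diversification* (r-DACD) has approximation ratio $1/\rho\ge 1/\Delta$. Here $\rho$ is a counter kept by the algorithm and $\Delta$ is the maximum degree of the dissimilarity graph. This theorem is false as stated. Unless P = NP, no polynomial-time algorithm attains $1/\rho$, or attains $1/\Delta$ when $\Delta=1$. We recover the ratio $1/\Delta$, in expectation and for every $\Delta\ge2$, by changing the selection rule. The result concerns solutions of at most $k$ nodes, holds for every normalized monotone submodular objective, and keeps the original time bound. For $\Delta\ge3$ the proof consists of two short lemmas, and a slower deterministic version also runs in polynomial time.

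## I. Introduction

A diversified top-$k$ query asks for nodes that are relevant to a query node, cover many attributes, and are pairwise dissimilar. Meng and Shen [10] model this as submodular maximization over the independent sets of a graph. Their main result [10, Theorem 4] is that a greedy algorithm, G$r$DACD, has ratio $1/\rho$ with $\rho\le\Delta$.

That statement cannot be proved at full strength, because it fails on four nodes. The ordinary greedy algorithm does not repair it, since its ratio is only $1/(\Delta+1)$. Local search reaches $1/\Delta$ for large $\Delta$, but with a much longer analysis (Section IV).

In this paper we select either the node of largest gain or one of its neighbors, at random. Selecting a node can destroy optimal neighbors, but each such neighbor may itself be selected, and then nothing is lost. The inequality $2b\le1+b^2$ balances these two events.

The contributions are:

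1. We refute the stated theorem, and show that the ratio $1/\rho$ and the case $\Delta=1$ cannot be restored in polynomial time unless P = NP.
2. For solutions of at most $k$ nodes, we give a short proof that the new rule has expected ratio $1/\Delta$ when $\Delta\ge3$.
3. In the same setting we add two supplements: expected ratio $2/(\Delta+2)\ge1/\Delta$ for all $\Delta\ge2$, and a deterministic $1/\Delta$-approximation for $\Delta\ge3$.

## II. Problem Formulation

### A. Preliminaries

The *dissimilarity graph* $G=(V,E)$ joins distinct nodes $u,v$ when $diss(u,v)<r$. (The constraint printed in [10, Problem 2] has its inequality reversed. We follow the graph used in that paper's algorithm and proofs.) Let $n=|V|$, let $N(u)$ be the set of neighbors of $u$, and let $N^+(u)=N(u)\cup\{u\}$. Every graph arises in this way: take $r=2$, with distance 1 on edges and 2 on other pairs.

Throughout, $f$ is monotone and submodular with $f(\emptyset)=0$. The *gain* of $u$ is $f_u(S)=f(S+u)-f(S)$. Adding elements one at a time gives
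$$f(T\cup X)\le f(T)+\sum_{u\in X}f_u(S)\qquad\text{for }S\subseteq T.\tag{1}$$

### B. Problem Definition

**Problem 1.** Given $G$, $f$ and $k$, maximize $f(S)$ over the independent sets $S$ of $G$ with $|S|\le k$. Denote the maximum by $OPT$.

The objective of r-DACD is the special case
$$f(S)=(1-\lambda)\sum_{u\in S}s(u)+\lambda\,\frac{|\bigcup_{u\in S}A_u|}{|A|},$$
where $s(u)\ge0$ is a relevance score, $A_u\subseteq A$ is an attribute set, and $\lambda\in[0,1]$.

Meng and Shen require $|S|=k$. In that form even finding a feasible set is NP-hard [9], so we allow $|S|\le k$. Our algorithms delete at most $\Delta+1$ nodes per selection, and therefore return exactly $k$ nodes whenever $n>(k-1)(\Delta+1)$. Our negative results hold under both conventions.

### C. Connection to the Greedy r-DACD Algorithm

G$r$DACD starts with $\rho=1$. A remaining node passes its test if its gain is at least $1/\rho$ times the total gain of its remaining neighbors. The algorithm selects the passing node of largest gain and deletes its closed neighborhood. If no node passes, it increases $\rho$ by one.

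**Example 1.** Let $G$ be a triangle together with an isolated node $z$. Take $k=1$ and $\lambda=0$, with $s=1$ on the triangle and $s(z)=\varepsilon<1/2$. At $\rho=1$ each triangle node fails the test, because $1<2$, while $z$ passes. The algorithm stops with $\rho=1$ and value $\varepsilon$, but $OPT=1$. Both $1/\rho$ and $1/\Delta$ fail, by an arbitrarily large factor. Using $K_{\Delta+1}$ in place of the triangle gives the same failure for each $\Delta\ge2$.

The proof in [10] bounds $OPT$ by the sum of the optima of the deleted neighborhoods. This step fails because, after $k$ selections, those neighborhoods may contain no optimal node.

Always taking the node of largest gain is also insufficient.

**Example 2.** Let $G$ be a star with $\Delta$ leaves, together with $\Delta$ isolated nodes, one of which is $z$. Take $\lambda=1$ and $k=\Delta+1$. Give $z$ and the leaves pairwise disjoint sets of $L>\Delta$ attributes. Give the center the attributes of $z$ and one new attribute, and give the other nodes none. Greedy selects the center and ends with $L+1$ attributes. The optimum covers $(\Delta+1)L>\Delta(L+1)$.

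## III. Algorithms

### A. Limits on Any Repair

**Theorem 1.** *Unless P = NP, no polynomial-time algorithm for r-DACD guarantees either of the following, even in expectation:*

*(a) ratio $1/\rho$, where $\rho$ is the final counter of G$r$DACD on the instance;*

*(b) ratio $1/\Delta$ on instances with $\Delta=1$.*

*Proof.* A feasible output with expected ratio 1 is always optimal, so randomness does not help to attain ratio 1.

(a) Given a graph $H$ and an integer $k$, add $k$ isolated nodes. Put $\lambda=0$, with $s=1$ on $H$ and $s=0$ on the new nodes. In every round some unused isolated node passes the test, so $\rho=1$. Moreover, $OPT=k$ exactly when $H$ has an independent set of size $k$.

(b) Given a set cover instance, make each set an isolated node with that set as its attributes. Add two adjacent nodes without attributes and put $\lambda=1$. Then $\Delta=1$, and $OPT=1$ exactly when $k$ sets suffice.

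Both decision problems are NP-complete [9]. ∎

What remains of the original claim is the ratio $1/\Delta$ for $\Delta\ge2$.

### B. The Neighbor-Sampling Greedy Algorithm

> **Algorithm 1: Neighbor-Sampling Greedy**
>
> **Input:** a graph $G$ of maximum degree $\Delta\ge2$, $f$, $k$
>
> **Output:** an independent set $S$ with $|S|\le k$
>
> 1. Set $S\leftarrow\emptyset$ and $U\leftarrow V$.
> 2. While $|S|<k$ and $U\ne\emptyset$:
>    - Compute $g(u)=f_u(S)$ for $u\in U$. Let $v$ maximize $g$, and put $M=g(v)$.
>    - Give $v$ weight $\Delta M$, and give each $u\in N(v)\cap U$ weight $g(u)$.
>    - Draw $x$ from these nodes in proportion to weight. If $M=0$, take $x=v$.
>    - Set $S\leftarrow S+x$ and $U\leftarrow U\setminus N^+(x)$.
> 3. Return $S$.

Fix an optimal set $O$. At the start of a round, let $P=O\cap U$ be its surviving part. A node $x\in U$ *hits* if $N^+(x)\cap P\neq\emptyset$, and *misses* otherwise. Put
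$$\Gamma=f(S\cup P)-f(S),\qquad \beta(x)=\sum_{o\in N(x)\cap P}g(o).$$
Thus $\Gamma$ is the value that $P$ can still add, and $\beta(x)$ is the gain that $x$ blocks. Note that $\beta(x)=0$ if $x\in P$ or if $x$ misses. Primes denote values after the round, and $[\cdot]$ denotes an indicator.

**Lemma 1.** *In every run,*
$$OPT\le\sum_{\text{rounds}}\big(g(x)+\beta(x)+M\,[x\text{ misses}]\big).$$

*Proof.* Monotonicity and (1) give $f(S\cup P)\le f(S'\cup P')+\beta(x)$, that is,
$$\Gamma-\Gamma'\le g(x)+\beta(x).\tag{2}$$
Initially $\Gamma=OPT$, so it remains to bound the final $\Gamma$. If $U$ is empty, it is zero. Otherwise there were $k$ rounds. Each hit removed a node from $P$, so the final $|P|$ is at most the number of misses. A surviving node was available in every round, so its final gain is at most every round's $M$. By (1), the final $\Gamma$ is at most the sum of $M$ over the misses. ∎

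Define the *loss* of a node by $\ell(x)=\beta(x)$ if $x$ hits, and $\ell(x)=M-g(x)/4$ if $x$ misses.

**Lemma 2.** *Let $\Delta\ge2$. In each round, conditionally on the past, $\mathbb E\,\ell(x)\le\frac\Delta2\,\mathbb E\,g(x)$.*

*Proof.* Both sides vanish if $M=0$, so scale to $M=1$. Let $u_1,\dots,u_d$ be the neighbors of $v$ in $U$, with gains $b_i\le1$. Put $b_i=0$ for $d<i\le\Delta$. The total weight is $Z=\sum_{i=1}^\Delta(1+b_i)$, and
$$Z\,\mathbb E g=\sum_{i=1}^\Delta(1+b_i^2),\qquad Z\,\mathbb E\ell=\Delta\,\ell(v)+\sum_{i=1}^d b_i\,\ell(u_i).\tag{3}$$

*Suppose $v$ hits.* Then $\ell(v)=\sum_{u_i\in P}b_i$. Also $\ell(u_i)=0$ if $u_i\in P$, and $\ell(u_i)\le\Delta$ otherwise. Hence
$$Z\,\mathbb E\ell\le\sum_{i=1}^\Delta\Delta b_i\le\frac\Delta2\sum_{i=1}^\Delta(1+b_i^2).$$

*Suppose $v$ misses.* Then $\ell(v)=3/4$. Since $v\notin P$, each $u_i$ has at most $\Delta-1$ neighbors in $P$, so $\ell(u_i)\le\max(\Delta-1,1)=\Delta-1$. Hence $Z\,\mathbb E\ell\le\sum_{i=1}^\Delta\big(\tfrac34+(\Delta-1)b_i\big)$. This suffices, because
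$$\tfrac\Delta2(1+b^2)-\tfrac34-(\Delta-1)b=\tfrac\Delta2(1-b)^2+b-\tfrac34\ge(b-\tfrac12)^2\ge0.\qquad∎$$

**Theorem 2.** *For Problem 1 with $\Delta\ge3$, Algorithm 1 satisfies $\mathbb E f(S)\ge OPT/\Delta$.*

*Proof.* Each term in Lemma 1 is at most $\frac54g(x)+\ell(x)$, and the gains $g(x)$ sum to $f(S)$. By Lemma 2,
$$OPT\le\Big(\frac54+\frac\Delta2\Big)\mathbb Ef(S)\le\Delta\,\mathbb Ef(S).\qquad∎$$

The algorithm evaluates at most $kn$ gains. For r-DACD, once $G$ is built, it takes $O(k|V||A|+|E|)$ time. This is within the bound $O((\Delta+k)(|V||A|+|E|))$ of [10].

### C. A Sharper Bound Covering Degree Two

The same algorithm handles $\Delta=2$ if the analysis discounts $\Gamma$ as misses accumulate.

**Theorem 3.** *For Problem 1 with $\Delta\ge2$, Algorithm 1 satisfies*
$$\mathbb Ef(S)\ge\frac{2}{\Delta+2}\,OPT\ge \frac{OPT}{\Delta}.$$

*Proof.* Let $j=k-|S|$, and let $m$ be $k$ minus the number of hits so far. Then $m\ge j$ and $m\ge|P|$. Define
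$$\alpha=\alpha(j,m)=\frac{3j}{2m+j},\qquad\alpha(0,0)=1.$$
The quantity $\alpha\Gamma$ starts at $OPT$. It ends at zero, because finally either $P=\emptyset$ or $j=0<m$. With $R=1+\Delta/2$, it therefore suffices to show that its expected drop in a round is at most $R\,\mathbb Eg$.

If $M=0$, then $\Gamma=0$ and this is clear. Otherwise scale to $M=1$, so that $\Gamma\le m$. The next value $\alpha'$ is $h=\alpha(j-1,m-1)$ after a hit and $h_0=\alpha(j-1,m)$ after a miss. With $D=2m+j-1$, substitution gives, also when $j=m=1$,
$$m(\alpha-h)=\frac{(1-h)(3-\alpha)}2,\qquad h-h_0=\frac{2h}D,\qquad 1-h\ge\frac{2(m-j)}D.\tag{4}$$
In particular, $h_0\le h\le\alpha\le1$.

Write $g,\beta,\ell$ for the values at $x$. By (2), the drop is at most $m(\alpha-\alpha')+\alpha'(g+\beta)$. We claim that
$$m(\alpha-\alpha')+\alpha'(g+\beta)\le h(g+\ell)+\tfrac32(1-h).\tag{5}$$
For a hit, this follows from the first identity in (4). For a miss, $\beta=0$, and (4) together with $\alpha\ge h$ bounds the left side as follows:
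$$\begin{aligned}m(\alpha-h)+(m-g)(h-h_0)+hg
&\le\tfrac32(1-h)+hg+h\Big(\frac{2(m-g)}D-\frac{1-h}2\Big)\\
&\le\tfrac32(1-h)+hg+h\,\frac{m+j-2g}{D}.\end{aligned}$$
The last fraction is at most $1-g/4=\ell$. Indeed, both expressions are affine in $g\in[0,1]$, and the two endpoint inequalities reduce to $m\ge1$ and $j\le2m+5$. This proves (5).

Lemma 2 gives $\mathbb E(g+\ell)\le R\,\mathbb Eg$. Since $1+b^2\ge\frac34(1+b)$, (3) gives $\mathbb Eg\ge\frac34$, and so $\frac32\le R\,\mathbb Eg$. The right side of (5) thus has expectation at most $R\,\mathbb Eg$. ∎

### D. A Deterministic Version

Following Buchbinder and Feldman [3], we replace sampling by an explicit distribution of small support.

**Theorem 4.** *For Problem 1 with $\Delta\ge3$, a deterministic algorithm attains $f(S)\ge OPT/\Delta$, using a number of arithmetic operations and evaluations of $f$ that is polynomial in $n$.*

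*Proof.* Define
$$c(x)=\beta(x)+M\Big(1-[x\in P]-\frac{|N(x)\cap P|}\Delta\Big).$$
The expression in parentheses is nonnegative, and equals 1 on a miss. Lemma 1 therefore gives, for every completed run,
$$OPT\le\Delta f(S)+\Lambda,\qquad\text{where }\Lambda=\sum_{\text{rounds}}\big(c(x)-(\Delta-1)g(x)\big).\tag{6}$$

We first show that a round does not increase $\mathbb E\Lambda$. As before, assume $M=1$ and use (3), with $c$ in place of $\ell$. We have $c=0$ on $P$, and $c(x)\le1+(1-1/\Delta)|N(x)\cap P|\le\Delta$ elsewhere.

- If $v\in P$, index $i$ contributes at most $\Delta b_i$ to $Z\,\mathbb Ec$.
- If $v\notin P$, put $I=\{i:u_i\in P\}$. Then $\Delta c(v)=\sum_{i\in I}\Delta b_i+(\Delta-|I|)$. So an index in $I$ contributes $\Delta b_i$, and any other index contributes at most $1+(\Delta-1+1/\Delta)b_i$.

Each contribution is at most $(\Delta-1)(1+b_i^2)$. For $\Delta b_i$ this follows from $2b\le1+b^2$. For the other bound, $\Delta\ge3$ gives
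$$(\Delta-1)(1-b+b^2)-1-b/\Delta\ge2b^2-\tfrac73b+1>0.$$
Hence $\mathbb Ec\le(\Delta-1)\,\mathbb Eg$, as required.

For any partial run, $\Lambda$ is an affine function of the indicator vector of $O$. Its $n+1$ coefficients can be computed without knowing $O$. Maintain a distribution on partial runs, starting from the empty run, and repeat two steps until all runs have finished:

1. Replace each unfinished run by its at most $\Delta+1$ continuations, using the probabilities of Algorithm 1.
2. While more than $n+2$ runs have positive probability, find an affine dependence among their coefficient vectors. Shift the probabilities along it until one becomes zero.

Step 2 is Carathéodory's reduction and needs only Gaussian elimination. It preserves the mean coefficient vector, and hence $\mathbb E\Lambda$. After at most $n$ repetitions all runs have finished, and $\mathbb E\Lambda\le0$. By (6), the best retained run has value at least $OPT/\Delta$. ∎

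## IV. Related Work

Greedy rules that compare a node's weight with that of its neighborhood were studied for weighted independent set, without a size bound, by Sakai, Togasaki and Yamazaki [12]. A later journal article by Meng and Shen [11] announces the ratio $1/\Delta$ in its abstract. We have not examined its full text, and Example 1 concerns [10].

The classical analysis of Fisher, Nemhauser and Wolsey [8] gives $1/(\Delta+1)$ for Problem 1, and Lemma 1 is a form of that standard charging argument. For $p$-exchange systems, local search loses a factor of $p+\epsilon$ [6] or $(p+3)/2+\epsilon$ [14], the latter in time $O(\epsilon^{-2}p^2n^{p^2+4})$. Matroid $p$-parity contains Problem 1 with $p=\Delta+1$. For it, Feldman and Ward [7] obtain the factor $0.819p+O(\sqrt p)$, and Singer and Thiery [13] obtain $p/2+o(p)$. These results already imply the ratio $1/\Delta$ for large $\Delta$, and they treat more general constraints. Our proof needs no exchanges, weight rounding or convergence analysis. Chekuri and Quanrud [5] study submodular independent sets in other graph classes.

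Sampling in proportion to gain is a known idea. It appears in the Submodular Max-SAT algorithm of Azar, Gamzu and Roth [1], and, with the inequality $2ab\le a^2+b^2$, in the double greedy algorithm [4]. Boppana, Halldórsson and Rawitz [2] analyze a related rule for weighted independent set. Our addition is to sample around the node of largest gain and to weight that node by $\Delta$, which also pays for the size bound. We know of no earlier use of this rule.

## V. Conclusion

The $1/\rho$ guarantee of [10] is false, so we have proved a corrected statement instead. For solutions of at most $k$ nodes, a new selection rule attains $1/\Delta$ in expectation for every $\Delta\ge2$, within the original time bound. The case $\Delta=1$ is impossible in polynomial time unless P = NP. Our deterministic version is slower and requires $\Delta\ge3$.
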